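# A Short Proof of the Bias and Variance Formulae for Integration with Point Processes

Claude

*Autonomous unpublished manuscript*

Öztireli [2016] expressed the bias and variance of a weighted sum of samples of a nonnegative integrand through the first and second order statistics of the sampling pattern. We give a short, self-contained proof of this result and of its specializations to stationary and jittered patterns. The proof rests on two one-line identities. The first counts the samples above each level of the integrand and gives the general formulae. The second slides a window over a stationary pattern. For square-integrable integrands on the unit cube and constant weights, a unit window gives the stationary formula, and a one-cell window gives the variances of shifted, perturbed, and rotated grids together. No pair correlation function has to be computed. The proof also shows that two of the seven published jittering formulae omit terms, which we supply.

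Additional Key Words and Phrases: Monte Carlo integration, point processes, Campbell's theorem, jittered sampling

## 1. INTRODUCTION

The error of a Monte Carlo integrator depends on how its samples are placed relative to one another. The main result of Öztireli [2016], stated there as Equations 4 and 5, makes this precise: bias and variance are explicit integrals against the intensity and the second order product density. That paper then specializes the result to stationary patterns (its Equations 6 and 7) and to five jittered patterns (its Table I).

The original derivation quotes Campbell's theorem and then treats the patterns one at a time. It uses a calculation with Dirac deltas for the shifted grid, a quoted formula for cluster processes for the perturbed grid, an approximation based on a statistical estimator for the rotated grid, and a doubled domain for mirrored samples.

We prove the formulae without these devices and without quoting any result on point processes. Beyond elementary probability, we use only Tonelli's theorem, together with Parseval's and Plancherel's identities for the spectral statements. Our contributions are:

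- A direct proof of the general formulae, for any point process and any nonnegative integrand and weights that give the estimator a finite mean (Theorem 1).
- One window identity that yields both the stationary formula and all the grid formulae, for square-integrable integrands and constant weights (Theorems 2 and 3). The idea is to select samples by their positions *before* perturbation. A one-cell window then selects exactly one sample.
- Exact versions of the published formulae T6 and T7. As printed, these are lower bounds that can be strict, so we prove them in corrected form (Section 5.2).

The formulae and the basic tools have classical precedents, credited below. For Theorem 1 alone, the textbook proof is already short and our saving is small. Most of the saving is in the stationary and grid formulae. We do not treat the experiments or the soft shadow application of the original paper.

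## 2. RELATED WORK

**Moments of sampled sums** Variance formulae in terms of single and pairwise inclusion probabilities go back to Horvitz and Thompson [1952]. Cordy [1993] extended them to continuous domains. For point processes they follow from Campbell's theorem, whose usual proof passes from indicators to simple functions and then to monotone limits [Last and Penrose 2017, Section 2.2]. We replace these steps by the standard layer-cake representation [Lieb and Loss 2001], and claim no priority for that observation.

**Stationary processes** The standard treatment first factors the second moment measure into Lebesgue measure and a reduced measure [Last and Penrose 2017, Section 8.2]. Exchanging a translation of the points for a translation of a window is a basic device of Palm theory [Mecke 1967]. Our Lemma 2 is that device for marked points, applied directly to the squared estimator.

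**Random grids** Kendall [1948] obtained the variance for a shifted grid from Fourier series, and our proof of the spectral formula T5 is his argument. The autocorrelation form belongs to Matheron's [1965] theory. Janáček [2008] and Janáček and Jirák [2019] treat rotated grids. Perturbed grids are studied by Gács and Szász [1975], Yakir [2020], and Dereudre et al. [2024]. The closest recent calculation is by Flimmel and Lotz [2026, Proposition 3], who allow random clusters in each cell. They find the reduced measure by summing over the cells that can send a point into a unit window. Our choice of window removes both this sum and the need for the reduced measure.

**Error analysis in rendering** Subr and Kautz [2013] and Pilleboue et al. [2015] analyze integration error in the Fourier domain. Singh et al. [2019] survey the spatial and spectral approaches.

## 3. PRELIMINARIES

### 3.1 The Estimator

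Let $V=[0,1)^d$. We write $|B|$ for the volume of a set $B$ and $\Pi_B$ for its indicator. All sets and functions are Borel. Let $f\ge0$ vanish outside $V$, with $I=\int f<\infty$. For a weight function $w\ge 0$, define

$$\hat I=\sum_i w(x_i)f(x_i),\qquad \operatorname{bias}(\hat I)=I-\mathbb E\hat I,\qquad \operatorname{var}(\hat I)=\mathbb E\hat I^2-(\mathbb E\hat I)^2 .$$

The autocorrelation $a_f(h)=\int f(x)f(x-h)\,dx$ is even, and a change of variables gives

$$\int f(x+t)f(y+t)\,dt=a_f(x-y). \tag{1}$$

We also write

$$F(\omega)=\int f(x)e^{-2\pi \mathrm i\,\omega\cdot x}dx,\qquad J(f,n)=\frac1n\int f^2-I^2 .$$

By Tonelli's theorem, sums, integrals, and expectations of nonnegative terms can be exchanged, with $+\infty$ allowed as a value.

### 3.2 Statistics of a Pattern

A point process is a random list $(x_i)$ of points in $\mathbb R^d$. Its length may be random or countably infinite, and points may coincide. Its first and second order statistics are the expected counts

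$$\Lambda(B)=\mathbb E\,\#\{i:x_i\in B\},\qquad M(C)=\mathbb E\,\#\{(i,j):i\ne j,\ (x_i,x_j)\in C\}.$$

The *intensity* $\lambda(x)$ and the *second order product density* $\varrho(x,y)$ are the densities of these measures, when they exist. We work with the measures because a shifted grid has no density $\varrho$.

A process is *stationary* if translations preserve the law of the unlabelled collection of points. We then put $\lambda=\Lambda(V)$ and assume $0<\lambda<\infty$. The *pair correlation measure* is

$$G(H)=\lambda^{-2}\,\mathbb E\,\#\{(i,j):i\ne j,\ x_i\in V,\ x_i-x_j\in H\}. \tag{2}$$

If $\varrho(x,y)=\lambda^2g(x-y)$, then $G(H)=\int_V\int_H g(h)\,dh\,dx=\int_H g$. So the density of $G$ is the usual pair correlation function $g$.

### 3.3 Two Identities

The first identity is Campbell's theorem.

**Lemma 1 (Levels).** *Let $(z_i)$ be a random list of points in a Euclidean space, and let $\mu(B)=\mathbb E\,\#\{i:z_i\in B\}$. Then $\mathbb E\sum_i\psi(z_i)=\int\psi\,d\mu$ for every $\psi\ge0$.*

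*Proof.* Write $\psi(z)=\int_0^\infty \Pi_{\{\psi>t\}}(z)\,dt$. Then

$$\mathbb E\sum_i\psi(z_i)=\int_0^\infty\mathbb E\,\#\{i:\psi(z_i)>t\}\,dt=\int_0^\infty\mu\{\psi>t\}\,dt=\int\psi\,d\mu .\qquad\square$$

For the second identity, each sample $x_i$ carries an auxiliary point $y_i\in\mathbb R^d$, which we call its *anchor*.

**Lemma 2 (Window).** *Suppose that the law of the unlabelled collection $\{(x_i+t,\,y_i+t)\}$ does not depend on $t\in\mathbb R^d$. Then, for every set $W$ with $0<|W|<\infty$,*

$$|W|\;\mathbb E\sum_i f(x_i)=I\cdot\mathbb E\,\#\{i:y_i\in W\}, \tag{3}$$

$$|W|\;\mathbb E\Big(\sum_i f(x_i)\Big)^2=\mathbb E\sum_{i:\,y_i\in W}\ \sum_j a_f(x_i-x_j). \tag{4}$$

*Proof.* Since $|W|=\int\Pi_W(y_i-t)\,dt$ for every $i$, the left side of (4) is

$$\int\mathbb E\sum_{i,j}\Pi_W(y_i-t)f(x_i)f(x_j)\,dt=\int\mathbb E\sum_{i,j}\Pi_W(y_i)f(x_i+t)f(x_j+t)\,dt .$$

The two integrands agree for each $t$ by the assumed invariance. By (1), the last expression is the right side of (4). The same line without the sum over $j$ and its factor proves (3). $\square$

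## 4. ERROR OF GENERAL AND STATIONARY PATTERNS

### 4.1 Arbitrary Processes

**Theorem 1.** *Let $\varphi=wf$, with $f,w\ge0$ as above. For every point process,*

$$\mathbb E\hat I=\int\varphi\,d\Lambda,\qquad \mathbb E\hat I^2=\int\varphi^2\,d\Lambda+\int\varphi(x)\varphi(y)\,dM(x,y). \tag{5}$$

*Thus $\Lambda$ and $M$ determine bias and variance whenever $\mathbb E\hat I<\infty$. If in addition $\lambda$ and $\varrho$ exist, then*

$$\operatorname{bias}(\hat I)=I-\int_V wf\lambda ,$$

$$\operatorname{var}(\hat I)=\int_V w^2f^2\lambda+\int_{V\times V}\varphi(x)\varphi(y)\big[\varrho(x,y)-\lambda(x)\lambda(y)\big]\,dx\,dy .$$

*Proof.* We have $\hat I=\sum_i\varphi(x_i)$ and

$$\hat I^2=\sum_i\varphi(x_i)^2+\sum_{i\ne j}\varphi(x_i)\varphi(x_j).$$

Apply Lemma 1 to the list of points and to the list of pairs $(x_i,x_j)$ with $i\ne j$. This gives (5). The last two formulae follow by subtraction. $\square$

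**Remarks** With densities, (5) is Equations 4 and 5 of Öztireli [2016]. If $0<\lambda(x)<\infty$ on $V$, the weight $w=1/\lambda$ removes the bias.

### 4.2 Stationary Processes

From now on we assume $\int f^2<\infty$.

**Theorem 2.** *For a stationary process with $0<\lambda<\infty$ and $w=1/\lambda$, the estimator is unbiased and*

$$\operatorname{var}(\hat I)=J(f,\lambda)+\int a_f\,dG . \tag{6}$$

*Proof.* Use Lemma 2 with $y_i=x_i$ and $W=V$. Equation (3) gives $\mathbb E\hat I=I$. The left side of (4) is $\lambda^2\,\mathbb E\hat I^2$. On its right side, the terms with $j=i$ contribute $\lambda a_f(0)=\lambda\int f^2$. The remaining terms contribute $\lambda^2\int a_f\,dG$, by (2) and Lemma 1. Divide by $\lambda^2$ and subtract $I^2$. $\square$

This is Equation 7 of Öztireli [2016]. When $G$ has a density $g$, the substitution $y=x-h$ gives his Equation 6:

$$\operatorname{var}(\hat I)=\frac1\lambda\int f^2+\iint f(x)f(y)\,[g(x-y)-1]\,dx\,dy .$$

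**Spectral forms** Let $\mathcal F$ denote the Fourier transform. If $w\lambda\Pi_V$ is square-integrable, Plancherel's identity turns the bias in Theorem 1 into $I-\int\mathcal F(w\lambda\Pi_V)(\omega)F(-\omega)\,d\omega$. If $g-1$ is integrable, it turns the last display into $\int|F|^2\,[\lambda^{-1}+\mathcal F(g-1)]$.

## 5. ERROR OF JITTERED PATTERNS

Fix an integer $q\ge1$, and put $m=q^d$, $L=q^{-1}\mathbb Z^d$, and $S=[0,1/q)^d$. Let $o_1,\dots,o_m$ be the points of $L\cap V$, so that the strata $o_i+S$ partition $V$. Write $x^-$ for the reflection of $x$ through the center of $S$, and set

$$s_i(x)=f(o_i+x)\,\Pi_S(x),\qquad s_i^-(x)=s_i(x^-).$$

The following random variables are all independent:

- $u,u_1,\dots,u_m$, each uniform on $S$;
- $\xi_k$ for $k\in L$, with a common density $p$;
- $R$, a uniformly distributed rotation.

We put $n=m$, except that $n=2m$ for mirrored jitter.

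### 5.1 The Variances

**Theorem 3.** *Let $f\ge0$ be square-integrable and vanish outside $V$, and let $w=1/n$. Each pattern in Table I gives an unbiased estimator with the listed variance.*

---

**Table I.** The labels follow Öztireli [2016]. Here $\bar a_f(r)$ is the mean of $a_f$ over the sphere of radius $r$ about the origin. Section 5.2 compares T3, T6, and T7 with their published forms.

*Random jitter*, with samples $o_i+u_i$:

$$\frac1{n^2}\sum_{i=1}^m\Big[n\int s_i^2-\Big(n\int s_i\Big)^2\Big] \tag{T1}$$

*Mirrored jitter*, with samples $o_i+u_i$ and $o_i+u_i^-$:

$$\frac1{n^2}\sum_{i=1}^m\Big[n\int s_is_i^-+n\int s_i^2-\Big(n\int s_i\Big)^2\Big] \tag{T2}$$

*Uniform jitter*, with samples $k+u$ for $k\in L$, in three equal forms:

$$J(f,n)+\frac1n\sum_{k\in L\setminus\{0\}}a_f(k) \tag{T3}$$

$$\frac1{n^2}\sum_{i,j=1}^m\Big[n\int s_is_j-n^2\int s_i\int s_j\Big] \tag{T4}$$

$$\sum_{\omega\in q\mathbb Z^d\setminus\{0\}}|F(\omega)|^2 \tag{T5}$$

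*Uniform plus random jitter*, with samples $k+u+\xi_k$ for $k\in L$:

$$J(f,n)+\frac1n\sum_{k\in L\setminus\{0\}}(a_f*a_p)(k) \tag{T6}$$

*Isotropic jitter*, with samples $R(k+u)$ for $k\in L$:

$$J(f,n)+\frac1n\sum_{k\in L\setminus\{0\}}\bar a_f(\|k\|) \tag{T7}$$

---

*Proof.* We group the formulae by the argument that gives them.

**Grids (T3, T6, T7)** Consider the anchors and samples

$$y_k=R(k+u),\qquad x_k=y_k+\xi_k,\qquad k\in L .$$

For this step, $R$ may have any law on rotations and the $\xi_k$ may have any common law, including constant ones. Condition on $R$.

To check the hypothesis of Lemma 2, fix $t$ and write $u+R^{-1}t=\ell+u'$ with $\ell\in L$ and $u'\in S$. Up to relabelling, the pattern translated by $t$ is the one built from $u'$ and $\xi'_k=\xi_{k-\ell}$. The point $u'$ is uniform on $S$. Given $u$, the $\xi'_k$ are independent with the original law. So the translated pattern has the original law.

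Take $W=RS$. This window has volume $1/n$ and contains exactly one anchor, $y_0$. Equations (3) and (4) therefore read

$$\mathbb E\hat I=I,\qquad n\,\mathbb E\hat I^2=\sum_{k\in L}\mathbb E\,a_f(x_k-x_0).$$

Both remain true after averaging over $R$. Separating the term $k=0$ gives

$$\operatorname{var}(\hat I)=J(f,n)+\frac1n\sum_{k\in L\setminus\{0\}}\mathbb E\,a_f(Rk+\xi_k-\xi_0). \tag{7}$$

With no rotation and no perturbation, this is T3. With perturbation only, $\xi_k-\xi_0$ has the even density $a_p$, which gives T6. With uniform rotation only, $Rk$ is uniform on the sphere of radius $\|k\|$, which gives T7. (For $d=1$ there is no rotation, and T7 equals T3 because $a_f$ is even.)

**Strata (T1, T2, T4)** Both $s_i(u)$ and $s_i^-(u)$ have mean $m\int s_i$, and $\sum_i\int s_i=I$, so the estimators are unbiased. For square-integrable $s,s'$ on $S$, put

$$c(s,s')=\operatorname{cov}\big(s(u),s'(u)\big)=m\int ss'-m^2\int s\int s' .$$

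- For random jitter, $n\hat I=\sum_i s_i(u_i)$ has variance $\sum_i c(s_i,s_i)$.
- For mirrored jitter, $n\hat I=\sum_i(s_i+s_i^-)(u_i)$ has variance $2\sum_i[c(s_i,s_i)+c(s_i,s_i^-)]$.
- For uniform jitter, $n\hat I=\sum_i s_i(u)$ has variance $\sum_{i,j}c(s_i,s_j)$.

Dividing by $n^2$, with $n=2m$ in the mirrored case, gives T1, T2, and T4.

**Spectrum (T5)** For uniform jitter, $\hat I(u)=\frac1n\sum_i s_i(u)$ is square-integrable on $S$. If $\omega\in q\mathbb Z^d$, then $\omega\cdot o_i$ is an integer, so the Fourier coefficient at $\omega$ is

$$n\int_S\hat I(u)\,e^{-2\pi \mathrm i\,\omega\cdot u}\,du=\sum_i\int_S f(o_i+u)\,e^{-2\pi \mathrm i\,\omega\cdot(o_i+u)}\,du=F(\omega).$$

Parseval's identity gives $\mathbb E\hat I^2=\sum_\omega|F(\omega)|^2$. Subtracting $|F(0)|^2=I^2$ gives T5. $\square$

**Other variants** Equation (7) also covers fixed rotations (r-uniform jitter) and rotations from a restricted range. It does not require the perturbed samples to lie in disjoint regions.

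For finitely many independent samples with densities $p_i$ and a general weight, means and variances add. If the means are finite, this gives Equations 8 and 9 of Öztireli [2016]:

$$\mathbb E\hat I=\sum_i\int wfp_i,\qquad \operatorname{var}(\hat I)=\sum_i\Big[\int w^2f^2p_i-\Big(\int wfp_i\Big)^2\Big].$$

### 5.2 Comparison with the Published Sums

The published T3, T6, and T7 are sums over pairs of samples. As in Appendix A.2 of the original paper, we read their difference vectors as $h_{ij}=o_i-o_j$. These all satisfy $\|h_{ij}\|_\infty<1$. A nonzero $k\in L$ with $\|k\|_\infty<1$ equals $h_{ij}$ for exactly $\prod_{r=1}^d(q-q|k_r|)=n\,a_{\Pi_V}(k)$ ordered pairs. Hence, for any function $\psi$,

$$\frac1{n^2}\sum_{i\ne j}\frac{\psi(h_{ij})}{a_{\Pi_V}(h_{ij})}=\frac1n\sum_{k\in L,\ 0<\|k\|_\infty<1}\psi(k). \tag{8}$$

The three published formulae are $J(f,n)$ plus the left side of (8), with $\psi$ equal to $a_f$, $a_f*a_p$, and $\bar a_f(\|\cdot\|)$ respectively. By Theorem 3, each falls short of the variance by exactly

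$$\frac1n\sum_{k\in L,\ \|k\|_\infty\ge1}\psi(k)\ \ge\ 0. \tag{9}$$

For T3 this is zero, since $a_f(k)=0$ when $\|k\|_\infty\ge1$. So the published T3 is exact.

The published T6 and T7 are exact precisely when (9) vanishes. For T7 this holds, for example, when the support of $f$ has diameter at most one. In general (9) does not vanish, as the appendix shows. The original paper notes that its T7 involves an approximation, but states T6 without that qualification.

## 6. CONCLUSIONS

The general bias and variance formulae follow from counting samples and pairs above each level. For square-integrable integrands and constant weights, the stationary and grid formulae are a single identity read through two windows, the unit cube and one grid cell. The other jittering formulae follow from the variance of a sum and from Parseval's identity. Section 5 thus replaces the five separate derivations in Appendices A.1–A.5 of Öztireli [2016], and makes the last two exact.

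## APPENDIX

### A. THE OMITTED TERMS CAN BE POSITIVE

**Uniform plus random jitter** Take $d=1$ and $f=\Pi_V$, and let $p$ be uniform on an interval of length $1/n$. Then $a_f(h)=\max(1-|h|,0)$, and only $k=\pm1$ contribute to (9). For each of them, $\psi(k)=\frac12\mathbb E|\xi_k-\xi_0|=1/(6n)$. So (9) equals $1/(3n^2)$.

We can also find the variance directly. Given the shift, the jitter intervals tile the line. Almost surely, $V$ contains $n-1$ of them and fractions $\theta$ and $1-\theta$ of two more, where $\theta$ is uniform on $[0,1]$. The number of samples in $V$ thus has conditional mean $n$ and conditional variance $2\theta(1-\theta)$. Averaging over $\theta$ gives $\operatorname{var}(\hat I)=1/(3n^2)$. The omitted terms are therefore the entire variance, and the published T6 gives zero.

**Isotropic jitter** Take $d=2$, $n=1$, and $f=\Pi_V$. The published sum is empty and $J(f,1)=0$, so the published T7 gives zero. In our T7, only the four unit vectors contribute, and

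$$\operatorname{var}(\hat I)=4\cdot\frac2\pi\int_0^{\pi/2}(1-\cos\theta)(1-\sin\theta)\,d\theta=4-\frac{12}\pi>0 .$$
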